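\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\gauss}{\mathcal{N}(0,1)}
\newcommand{\K}{\overset{\scriptscriptstyle\infty}{K}}
\DeclareMathOperator{\Var}{Var}

\title{The Best Possible NTK Conditioning of MLPs at the EOC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the condition number $\kappa$ of the Neural Tangent Kernel (NTK) matrix of an infinitely wide $l$-layer Multilayer Perceptron (MLP) can be made by the choice of activation function, when the MLP is initialized at the Edge Of Chaos (EOC). For every activation, every depth $l \geq 2$ and every dataset of $n$ unit vectors in $\R^{m_0}$, we prove that
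\[
\kappa \geq \min\left\{ 1 + \frac{n}{l-1}, \frac{n-m_0-1}{3} \right\}.
\]
The bound is sharp. If $l \geq 5$ and $n \geq \frac{l-1}{l-4}(m_0+4)$, then on every dataset of distinct points the infimum of $\kappa$ over all activations is exactly $1+\frac{n}{l-1}$, and analytic Lipschitz activations approach it. The activations $\phi(s) = as + b\vert s \vert$, for which $\kappa$ is known to converge to $1+\frac{n}{3}$ with depth, satisfy $\kappa \geq \frac{n-m_0-1}{3}$ at every depth. We also find the price of doing better. Among activations of roughness at most $\nu$ (essentially a squared frequency), the optimum on large separated datasets is asymptotic to $n / (l(1-\nu^{-1/l}))$. An improvement by a factor $R$ therefore takes a frequency exponential in $R$, at any depth.
\end{abstract}

\section{Introduction}\label{introduction}
Since the work of \citet{Jacotetal2018}, the training of very wide neural networks has been understood through the NTK, the kernel formed by the inner products of parameter gradients. As the width of an MLP grows, its NTK at initialization approaches a deterministic limit, whose values on a dataset of size $n$ form the limiting NTK matrix $\K$. With the squared loss, the largest eigenvalue of $\K$ restricts the learning rate and the smallest one sets the speed of the slowest mode. The condition number $\kappa(\K)$ thus measures the cost of training by gradient descent.

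How this number behaves with depth depends on the initialization. \citet{Pooleetal2016} and \citet{Schoenholzetal2017} identified an ordered phase, where gradients vanish exponentially, a chaotic phase, where they explode exponentially, and the EOC between the two. In the chaotic phase, $\kappa(\K)$ converges to $1$ \citep{Xiaoetal2020,Agarwaletal2021}. At the EOC, \citet{Xiaoetal2020} found the limits $1+\frac{n}{2}$ for smooth activations and $1+\frac{n}{3}$ for the ReLU, and \citet{Hayouetal2022} obtained the rate at which the entries of $\K$ converge. \citet{Terjeketal2025} gave spectral bounds for the $(a,b)$-ReLUs $\phi(s) = as+b\vert s \vert$. They showed that $\Delta_\phi = \frac{b^2}{a^2+b^2}$ governs the approach of $\kappa(\K)$ to $1+\frac{n}{3}$, which singles out the absolute value within this family, and they expected smooth activations to do worse. These results fix the activation and the dataset and let the depth grow. At a fixed depth, \citet{Murrayetal2023} expanded the NTK of a general activation in a power series and bounded the effective rank of $\K$ by the ratio of the sum of the coefficients to the constant one. This gives $\kappa(\K) \geq cn$ with a constant $c$ that depends on the activation and the depth, and that can be arbitrarily small at the EOC even for $l=2$.

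Our aim is to find out how far the conditioning obtained by \citet{Terjeketal2025} can be improved, when the depth, the dataset and the activation may all be chosen as favorably as possible. This calls for bounds with no hidden dependence on any of the three. We first show in Proposition~\ref{prop:gaps} that the cosines in the first $k$ layers are controlled by a single number, the slope of the cosine map in the $k$th layer. From this we derive a dichotomy in Proposition~\ref{prop:dichotomy}. Either the constant coefficient of the NTK is at least a third of the sum of its nonlinear coefficients, or the NTK is at least $1$ at every pair of inputs. Each alternative bounds $\kappa(\K)$ from below, and a matching construction gives the exact optimum $1+\frac{n}{l-1}$ in Theorem~\ref{thm:optimum}. The construction adds a small and fast sinusoid to an affine function. Such activations were proposed by \citet{Ziyinetal2020}, and \citet{Haasetal2023} used sinusoidal perturbations to create a diagonal spike in the NTK of shallow networks. In Theorem~\ref{thm:relu} we show that $(a,b)$-ReLUs always satisfy the first alternative, so that their constant $\frac{1}{3}$ cannot be improved at any depth. Consequently, on any $n > 4m_0+16$ distinct unit vectors, some $5$-layer MLP with an analytic activation is better conditioned than every $(a,b)$-ReLU MLP of every depth. Finally, Theorem~\ref{thm:tradeoff} shows how fast an activation must oscillate to achieve a given gain.

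After a summary of our contributions in \S~\ref{contributions}, we fix notation in \S~\ref{preliminaries}. All statements and proofs are in \S~\ref{main}, and \S~\ref{limitations} describes what they leave open.

\subsection{Contributions}\label{contributions}
We prove
\begin{itemize}
\item a lower bound on $\kappa(\K)$ with explicit constants, valid for all activations, depths and normalized datasets at the EOC and in the ordered phase,
\item that the optimal condition number is exactly $1+\frac{n}{l-1}$ on every dataset of distinct unit vectors, provided that $l \geq 5$ and $n \geq \frac{l-1}{l-4}(m_0+4)$,
\item that no choice of $(a,b)$-ReLU, depth and dataset beats the limit $1+\frac{n}{3}$ by more than $\frac{m_0+4}{3}$ and
\item a trade-off between conditioning, depth and roughness that is sharp to leading order.
\end{itemize}

\section{Preliminaries}\label{preliminaries}
We mostly follow the notation of \citet{Terjeketal2025}. We write $[i:j]$ for the integers from $i$ to $j$, $\Id_n$ for the identity matrix and $\one_n$ for the vector of ones. For $\tau \in \R^n$, $\tau^{\otimes 2}$ is the outer product of $\tau$ with itself and $D_\tau$ is the diagonal matrix with diagonal $\tau$. The Kronecker product is $\boxtimes$. The entrywise $j$th power of a matrix $G$ is $G^{\odot j}$, which by the Schur product theorem is positive semidefinite if $G$ is. The condition number of a positive semidefinite matrix $A$ is $\kappa(A) = \lambda_{\max}(A)/\lambda_{\min}(A)$, with $\kappa(A)=\infty$ if $A$ is singular. The $k$-fold composition of $f$ is $f^{\circ k}$. Logarithms are natural, empty products equal $1$ and $0^0=1$.

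We denote the norm of $L^2(\gauss)$ by $\Vert \cdot \Vert_{\gauss}$ and the variance under $\gauss$ by $\Var$. The dual function of $f \in L^2(\gauss)$ is $\widehat{f}(\rho) = \E f(X_1) f(X_2)$, where $X_1,X_2$ are jointly Gaussian with zero means, unit variances and correlation $\rho \in [-1,1]$. We use two standard facts \citep[see][]{Danielyetal2016}. First, $\widehat{f}(\rho) = \sum_{j \geq 0} f_j^2 \rho^j$, where the $f_j$ are the coefficients of $f$ in the orthonormal Hermite basis. Second, if $f$ is locally absolutely continuous with $f' \in L^2(\gauss)$, then the derivative of $\widehat{f}$ is $\widehat{f'}$. Together they give the Gaussian Poincar\'e inequality $\Var(f) \leq \Vert f' \Vert_{\gauss}^2$.

\section{Optimal Conditioning at the EOC}\label{main}

We work with unit variance preactivations. Any other positive fixed point of the variance reduces to this case by rescaling the activation.

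\begin{definition}[Admissible activation]~\\
Let $\phi : \R \to \R$ be locally absolutely continuous and not affine, with $\phi,\phi' \in L^2(\gauss)$. Let the weight and bias variances $\sigma^2 > 0$ and $\sigma_b^2 \geq 0$ satisfy $\sigma^2 \Vert \phi \Vert_{\gauss}^2 + \sigma_b^2 = 1$. The cosine map is $\varrho = \sigma_b^2 + \sigma^2 \widehat{\phi}$. We call $\phi$ (with these variances) admissible if
\[
\varrho'(1) = \sigma^2 \Vert \phi' \Vert_{\gauss}^2 \leq 1.
\]
Equality is the EOC, and strict inequality is the ordered phase.
\end{definition}

Thus $\varrho(\rho) = \sum_{j \geq 0} c_j \rho^j$, where
\begin{equation}\label{eq:pgf}
c_j \geq 0, \qquad \sum_{j \geq 0} c_j = 1, \qquad \sum_{j \geq 0} j c_j \leq 1 \qquad \text{and} \qquad \sum_{j \geq 2} c_j > 0.
\end{equation}
In other words, $\varrho$ is the offspring generating function of a critical or subcritical branching process, a viewpoint due to \citet{Liangetal2022}. From now on, $\phi$ is admissible and $l,n \geq 2$. The infinite width limit of the NTK is given by the following recursion \citep{Jacotetal2018,Xiaoetal2020}.

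\begin{definition}[Limiting NTK matrix]~\\
Given $\rho \in [-1,1]$, let $\rho_k = \varrho^{\circ (k-1)}(\rho)$ for $k \geq 1$ and define
\begin{equation}\label{eq:recursion}
u_1(\rho) = \rho \qquad \text{and} \qquad u_{k+1}(\rho) = \varrho'(\rho_k) u_k(\rho) + \rho_{k+1}.
\end{equation}
Given unit vectors $x_1,\cdots,x_n \in \R^{m_0}$ with Gram matrix $G$, let $U = [u_l(G_{i_1,i_2}) : i_1,i_2 \in [1:n]]$. The limiting NTK matrix of the $l$-layer MLP with $m_l$ outputs is $\K = \frac{1}{n} U \boxtimes \Id_{m_l}$, so that $\kappa(\K) = \kappa(U)$.
\end{definition}

By \eqref{eq:pgf} and \eqref{eq:recursion}, we have $u_l(\rho) = \sum_{j \geq 0} p_j \rho^j$ with $p_j \geq 0$ and $\sum_{j \geq 0} p_j = u_l(1) \leq l$, with equality at the EOC. We denote the sum of the nonlinear coefficients by
\[
h = \sum_{j \geq 2} p_j,
\]
which is positive since $\varrho^{\circ (l-1)}$ is not affine. Below, the estimate of $\lambda_{\max}$ by $p_0$ is that of \citet[Theorem~4.1]{Murrayetal2023}. Testing $\lambda_{\min}$ on vectors that annihilate the terms of low degree is also a known device \citep{Panigrahietal2020}.

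\begin{proposition}[Two obstructions to good conditioning]\label{prop:obstructions}~
\begin{enumerate}[(i)]
\item For every $\tau \in (0,\infty)^n$, we have $\kappa(D_\tau U D_\tau) \geq (n-m_0-1) \frac{p_0}{h}$.
\item If $u_l \geq 1$ on $[-1,1]$, then $\kappa(U) \geq 1 + \frac{n}{l-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i) we may assume that $n > m_0+1$. We have $D_\tau U D_\tau = p_0 \tau^{\otimes 2} + p_1 D_\tau G D_\tau + H$, where $H = \sum_{j \geq 2} p_j D_\tau G^{\odot j} D_\tau$ has trace $h \Vert \tau \Vert^2$. All three terms are positive semidefinite, so the largest eigenvalue is at least $p_0 \Vert \tau \Vert^2$. The first two terms vanish on a common subspace of dimension $n-m_0-1$. Averaging the quadratic form over an orthonormal basis of this subspace shows that the smallest eigenvalue is at most $h \Vert \tau \Vert^2 / (n-m_0-1)$.

For (ii), testing $U$ on $\one_n$ and on $(1,-1,0,\cdots,0)$ gives $\lambda_{\max}(U) \geq u_l(1) - 1 + n$ and $\lambda_{\min}(U) \leq u_l(1) - 1 \leq l-1$.
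\end{proof}

We are going to compare every pair of inputs to an orthogonal pair. For the latter, denote for $k \geq 1$
\[
r_k = \varrho^{\circ (k-1)}(0), \qquad z_k = 1 - r_k, \qquad d_k = \varrho'(r_k) \qquad \text{and} \qquad P_k = \prod_{i=1}^{k-1} d_i.
\]
We refer to $1-\rho$ as the gap of the cosine $\rho$. It is twice the squared cosine distance of \citet{Terjeketal2025}. For $z \in [0,1]$, let
\[
\psi(z) = 1 - \varrho'(1-z) \qquad \text{and} \qquad \zeta(z) = 1 - \varrho(1-z) = z - \int_0^z \psi(t) dt,
\]
so that $z_{k+1} = \zeta(z_k)$ and $\psi(z_k) = 1-d_k$.

\begin{proposition}[Properties of the cosine map]\label{prop:cosine}~
\begin{enumerate}[(i)]
\item For all $\rho \in [-1,1]$, we have $\vert \varrho'(\rho) \vert \leq 1$, $\rho \leq \varrho(\rho) \leq 1$ and $\varrho'(\varrho(\rho)) \geq 0$.
\item For all $\rho \in [-1,1]$ and $k \geq 1$, we have $1-\rho_k \leq 2 z_k$ and $P_k \leq z_k$.
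\item The function $\psi : [0,1] \to [0,1]$ is concave and strictly increasing. The sequence $z_k \in (0,1]$ is nonincreasing. The sequence $d_k \in [0,1)$ is nondecreasing, with $d_2 > 0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:pgf} we have $\vert \varrho \vert, \vert \varrho' \vert \leq 1$ and $\varrho(1)=1$, hence $\varrho(\rho) \geq \rho$. Subtracting the two sums in \eqref{eq:pgf} gives $c_0 \geq \sum_{j \geq 2} (j-1) c_j \geq \sum_{j \geq 2} c_j > 0$, so that $\varrho \geq -c_1$ on $[-1,1]$. For $r \in [-c_1,0]$ we have $\varrho'(r) \geq c_1 - \vert r \vert \sum_{j \geq 2} j c_j \geq 0$, and clearly $\varrho' \geq 0$ on $[0,1]$. This proves (i).

The power series $\varrho^{\circ (k-1)}$ has nonnegative coefficients summing to $1$, the first two being $r_k$ and $P_k$. Hence $r_k + P_k \leq 1$ and $\rho_k \geq r_k - (1-r_k)$, which is (ii). Claim (iii) holds because $r_2 = c_0 > 0$ and both $\varrho$ and $\varrho'$ are nonnegative, convex and strictly increasing on $[0,1]$.
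\end{proof}

The next result is the source of uniformity in the activation. Once the slope $d_k$ is known, concavity bounds the gaps in all previous layers.

\begin{proposition}[Propagation of gaps]\label{prop:gaps}~
\begin{enumerate}[(i)]
\item If $0 \leq z \leq y \leq 1$ and $d = 1-\psi(z)$, then $\zeta(y) - \frac{z}{2} \leq d \left( y - \frac{z}{2} \right)$.
\item Given $k \geq 1$, let $d = d_k$ and $q = d^{k-1}$. Then for all $i \in [1:k+1]$ we have
\[
z_i \leq \frac{q + d^{i-1}}{1+q}, \qquad \text{that is,} \qquad r_i \geq \frac{1-d^{i-1}}{1+q}.
\]
\item If $k \geq 2$ and $\rho_{k-1} \geq 0$, then $1-\rho_{k+1} \leq \varrho'(\rho_k) (1-\rho_{k-1})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\psi$ is concave, nonnegative and increasing, we have $\int_0^z \psi \geq \frac{z}{2} \psi(z)$ and $\int_z^y \psi \geq (y-z) \psi(z)$. Adding these gives (i).

Applying (i) with $z = z_k$ and $y = z_1,\cdots,z_k$, we get
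\begin{equation}\label{eq:geometric}
z_i - \frac{z_k}{2} \leq d^{i-j} \left( z_j - \frac{z_k}{2} \right) \quad \text{for } 1 \leq j \leq i \leq k+1.
\end{equation}
As $z_1=1$, the case $j=1$ reads $z_i \leq d^{i-1} + (1-d^{i-1}) \frac{z_k}{2}$. For $i=k$ this gives $\frac{z_k}{2} \leq \frac{q}{1+q}$, and substituting back gives (ii).

For (iii), let $y = 1-\rho_{k-1}$, $z = \zeta(y) = 1-\rho_k$ and $d = \varrho'(\rho_k)$. By (i) we have $(1+d) \frac{z}{2} \leq dy$. By (i) with $z$ in place of $y$, we have $1-\rho_{k+1} = \zeta(z) \leq (1+d) \frac{z}{2}$.
\end{proof}

Now we reduce the comparison of $p_0$ and $h$ to one inequality per layer, and this in turn to the sign of a polynomial that does not depend on $\phi$.

\begin{proposition}[Layerwise criterion]\label{prop:criterion}~\\
For $M \geq 3$ and $k \geq 1$, define
\[
R_k(M) = (M+1) r_{k+1} + P_{k+1} - 1 - k(1-d_k) \qquad \text{and} \qquad T_k(d) = 3 \sum_{i=0}^{k-1} d^i - k \left( 1 + 2 d^{k-1} \right).
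\]
\begin{enumerate}[(i)]
\item If $R_k(M) \geq 0$ for all $k \in [1:l-1]$, then $h \leq M p_0$.
\item If $T_k(d_k) \geq 0$, then $R_k(M) \geq 0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Differentiating \eqref{eq:recursion} at $0$ and dropping the nonnegative term $\varrho''(r_k) P_k u_k(0)$ gives $u_{k+1}'(0) \geq d_k u_k'(0) + P_{k+1}$. By induction, $p_1 = u_l'(0) \geq l P_l$. Letting $Q_k = (M+1) u_k(0) + k P_k - k$, we therefore have
\[
M p_0 - h = (M+1) p_0 + p_1 - u_l(1) \geq Q_l.
\]
Since $Q_1 = 0$ and $Q_{k+1} = d_k Q_k + R_k(M)$ by \eqref{eq:recursion}, we get (i).

For (ii) it suffices to take $M=3$. Let $d = d_k$, $q = d^{k-1}$, $S = \sum_{i=0}^{k-1} d^i$ and $\Gamma_i = 2 r_i + P_i - 1$. Note that $\Gamma_1 = 0$ and $r_i - \Gamma_i = z_i - P_i \geq 0$. Proposition~\ref{prop:gaps}(i) with $y=z=z_i$ gives $2(z_i - z_{i+1}) \geq (1-d_i) z_i$. For $i \in [1:k]$ we have $d_i \leq d$, so that
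\[
\Gamma_{i+1} - \Gamma_i = 2(z_i - z_{i+1}) - (1-d_i) P_i \geq (1-d_i)(z_i - P_i) \geq (1-d)(r_i - \Gamma_i).
\]
Thus $\Gamma_{i+1} \geq d \Gamma_i + (1-d) r_i$, and Proposition~\ref{prop:gaps}(ii) yields
\[
\Gamma_{k+1} \geq (1-d) \sum_{i=1}^k d^{k-i} r_i \geq \frac{1-d}{1+q} (S - kq) \qquad \text{and} \qquad r_{k+1} \geq \frac{1-d}{1+q} S.
\]
Hence $R_k(3) = 2 r_{k+1} + \Gamma_{k+1} - k(1-d) \geq \frac{1-d}{1+q} (3S - kq - k(1+q)) = \frac{1-d}{1+q} T_k(d)$.
\end{proof}

\begin{proposition}[Sign of $T_k$]\label{prop:sign}~\\
If $d \in [0,1)$ and $T_k(d) < 0$, then $k \geq 4$ and $d^{k-2} < \frac{1}{7}$.
\end{proposition}
\begin{proof}
We have $T_1(d) = 0$, $T_2(d) = 1-d$ and $T_3(d) = 3d(1-d)$. It remains to show that $T_k(d) \geq 0$ if $N = k-2 \geq 2$ and $s = d^N \in [\frac{1}{7},1)$.

The function $g(s) = \frac{3(1-s)}{1+2s} + \log s$ has derivative $\frac{(1-s)(1-4s)}{s(1+2s)^2}$, so on $[\frac{1}{7},1]$ it first increases and then decreases. As $g(\frac{1}{7}) = 2 - \log 7 > 0$ and $g(1)=0$, it is nonnegative there. The trapezoidal rule overestimates the integral of a convex function, so that
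\[
\sum_{i=0}^N d^i - \frac{1+s}{2} \geq \int_0^N d^t \, dt = N \frac{1-s}{\log(1/s)} \geq N \frac{1+2s}{3}.
\]
Using $d^{k-1} = sd$ and $1-s = s(1-d) \sum_{i=1}^N d^{-i}$, we obtain
\[
T_k(d) \geq (2N+1) s (1-d) - \frac{1-s}{2} = \frac{s(1-d)}{2} \left( 4N+2 - \sum_{i=1}^N d^{-i} \right).
\]
Now $d^{-i} \leq 7^{i/N}$. By convexity, $7^t \leq 1+6t$ on $[0,1]$ and $7^t \leq 6t$ on $[\frac{1}{2},\frac{2}{3}]$. The latter interval contains $\lceil N/2 \rceil / N$. Therefore $\sum_{i=1}^N d^{-i} \leq N + 3(N+1) - 1 = 4N+2$.
\end{proof}

If the criterion fails in some layer, then all cosines are already large in that layer, even those of antipodal inputs. They are large enough to keep the NTK at or above $1$ from the next layer on.

\begin{proposition}[Dichotomy]\label{prop:dichotomy}~\\
Either $h \leq 3 p_0$, or $l \geq 5$ and $u_l(\rho) \geq 1$ for all $\rho \in [-1,1]$.
\end{proposition}
\begin{proof}
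Assume that $h > 3p_0$. By Proposition~\ref{prop:criterion}, there exists $k \in [1:l-1]$ with $T_k(d_k) < 0$. Let $d = d_k$, $s = d^{k-2}$, $q = d^{k-1}$ and $S = \sum_{i=0}^{k-1} d^i$. By Proposition~\ref{prop:sign} we have $k \geq 4$, so that $l \geq 5$, and
\[
q \leq s < \frac{1}{7}, \qquad S < \frac{k(1+2q)}{3}.
\]
Fix $\rho \in [-1,1]$ and write $u_i = u_i(\rho)$ and $y_i = 1-\rho_i \geq 0$. Proposition~\ref{prop:cosine}(ii) and Proposition~\ref{prop:gaps}(ii) give
\begin{equation}\label{eq:y_bound}
y_i \leq \frac{2(q + d^{i-1})}{1+q} \quad \text{for } i \in [1:k].
\end{equation}

First we show that
\begin{equation}\label{eq:partial_sums}
u_k \geq \min\left\{ \rho_k, \sum_{i=1}^k \rho_i \right\}.
\end{equation}
We have $\varrho'(\rho_i) u_i \geq \min\{0,u_i\}$ for all $i \geq 1$. For $i \geq 2$, this is because $\varrho'(\rho_i) \in [0,1]$ by Proposition~\ref{prop:cosine}(i). For $i=1$, it is because $\varrho'(\rho) \geq 0$ if $\rho \geq 0$ and $\varrho'(\rho) \leq 1$ if $\rho < 0$. Hence $u_{i+1} \geq \rho_{i+1} + \min\{0,u_i\}$, and by induction $u_k \geq \min_{j \in [1:k]} \sum_{i=j}^k \rho_i$. As $\rho_i$ is nondecreasing, these sums are concave in $j$. Their minimum is at $j=1$ or $j=k$, which gives \eqref{eq:partial_sums}.

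Next we show that both terms in \eqref{eq:partial_sums} are at least $y_{k-1}$. Since $5q+2s < 1$, \eqref{eq:y_bound} gives $y_{k-1} + y_k \leq \frac{6q+2s}{1+q} < 1$. Thus $\rho_k \geq y_{k-1}$ and $\rho_{k-1} \geq 0$. For the sum, note that $d^{-1} > 7^{1/(k-2)} \geq 1 + \frac{\log 7}{k-2}$. As $\frac{12}{7} < \log 7 < 2$, this implies $k(1-d) > \frac{k \log 7}{k-2+\log 7} > \frac{12}{7} > 6(q+s)$. Using also $7q = 7sd < d$, we get from \eqref{eq:y_bound} that
\[
\sum_{i=1}^k \rho_i \geq \frac{k(1-q) - 2S}{1+q} > \frac{k(1-7q)}{3(1+q)} > \frac{k(1-d)}{3(1+q)} > \frac{2(q+s)}{1+q} \geq y_{k-1}.
\]

We have proved that $\rho_{j-1} \geq 0$ and $u_j \geq y_{j-1}$ for $j=k$. Whenever these two conditions hold, Proposition~\ref{prop:gaps}(iii) gives
\[
u_{j+1} = \varrho'(\rho_j) u_j + 1 - y_{j+1} \geq \varrho'(\rho_j) y_{j-1} + 1 - y_{j+1} \geq 1.
\]
Then $\rho_j \geq 0$ and $u_{j+1} \geq 1 \geq y_j$, so the conditions hold for $j+1$ as well. By induction, $u_j \geq 1$ for all $j \geq k+1$, and in particular for $j=l$.
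\end{proof}

Our upper bounds use the following family, in which the sinusoid has the same form as in \citet{Haasetal2023}.

\begin{proposition}[Sinusoidal activations]\label{prop:sinusoid}~\\
Given $\eta \in (0,1)$ and $\gamma > 0$, there exist $\alpha_0,\alpha_1 \in \R$ such that
\[
\phi_{\eta,\gamma}(s) = \alpha_0 + \alpha_1 s + \frac{\sqrt{2\eta}}{\gamma} \sin\left( \gamma s + \frac{\pi}{4} \right)
\]
is $\sqrt{3}$-Lipschitz and at the EOC with $\sigma=1$ and $\sigma_b=0$. For all $\rho \in [-1,1]$ and $k \geq 1$, it satisfies
\begin{equation}\label{eq:sinusoid}
\varrho'(\rho) = 1 - \eta + \eta e^{-\gamma^2 (1-\rho)} \qquad \text{and} \qquad 1-\rho_k \geq (1-\eta)^{k-1} (1-\rho).
\end{equation}
\end{proposition}
\begin{proof}
Write $\phi = \phi_{\eta,\gamma}$. Since $2 \cos(\gamma s_1 + \frac{\pi}{4}) \cos(\gamma s_2 + \frac{\pi}{4}) = \cos(\gamma(s_1-s_2)) - \sin(\gamma(s_1+s_2))$, we have
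\[
\widehat{\phi'}(\rho) = \alpha_1^2 + 2 \alpha_1 \sqrt{\eta} e^{-\gamma^2/2} + \eta e^{-\gamma^2(1-\rho)}.
\]
Choose $\alpha_1 \in [0,\sqrt{1-\eta}]$ so that the first two terms add up to $1-\eta$. Then $\Vert \phi' \Vert_{\gauss} = 1$ and $\vert \phi' \vert \leq \sqrt{1-\eta} + \sqrt{2\eta} \leq \sqrt{3}$. The Poincar\'e inequality gives $\Var(\phi) \leq 1$, so we can choose $\alpha_0$ such that $\Vert \phi \Vert_{\gauss} = 1$. The inequality in \eqref{eq:sinusoid} follows from $\varrho' \geq 1-\eta$ and $\varrho(1)=1$.
\end{proof}

We can now state our main result.

\begin{theorem}[The optimal condition number at the EOC]\label{thm:optimum}~\\
For every admissible activation, every depth $l \geq 2$ and every dataset of $n \geq 2$ unit vectors in $\R^{m_0}$, we have
\begin{equation}\label{eq:main}
\kappa(\K) \geq \min\left\{ 1 + \frac{n}{l-1}, \frac{n-m_0-1}{3} \right\}.
\end{equation}
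If the data points are distinct, then the activations $\phi_{\eta,\gamma}$ with $\gamma^2 = (1-\eta)^{-l}$ satisfy $\kappa(\K) \to 1+\frac{n}{l-1}$ as $\eta \to 1$. If in addition $l \geq 5$ and $n \geq \frac{l-1}{l-4}(m_0+4)$, then
\[
\inf_{\phi} \kappa(\K) = 1 + \frac{n}{l-1},
\]
whether the infimum is over all admissible activations or over those at the EOC.
\end{theorem}
\begin{proof}
The bound \eqref{eq:main} follows from Proposition~\ref{prop:dichotomy} and Proposition~\ref{prop:obstructions} with $\tau = \one_n$.

For the second claim, fix $\rho \in [-1,1)$ and let $\eta \to 1$. By \eqref{eq:sinusoid}, for $k \in [1:l]$ we have $\gamma^2 (1-\rho_k) \geq \frac{1-\rho}{1-\eta} \to \infty$, hence $\varrho'(\rho_k) \to 0$. Integrating $\varrho'$ gives $1-\rho_l \leq 1-\rho_2 \leq 2(1-\eta) + \gamma^{-2} \to 0$. As $\vert u_{l-1}(\rho) \vert \leq l-1$, \eqref{eq:recursion} shows that $u_l(\rho) \to 1$, while $u_l(1) = l$. Therefore $U$ converges to $(l-1) \Id_n + \one_n^{\otimes 2}$, whose condition number is $1+\frac{n}{l-1}$.

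Finally, for $l \geq 5$ the condition $n \geq \frac{l-1}{l-4}(m_0+4)$ is equivalent to $1+\frac{n}{l-1} \leq \frac{n-m_0-1}{3}$.
\end{proof}

We turn to $(a,b)$-ReLUs with $b \neq 0$. By \citet[\S~3]{Terjeketal2025}, they are at the EOC for $\sigma^2 = (a^2+b^2)^{-1}$ and $\sigma_b=0$, where
\begin{equation}\label{eq:relu}
\varrho'(\rho) = 1 - \Delta_\phi \frac{2}{\pi} \arccos(\rho) \qquad \text{and} \qquad \lim_{l \to \infty} \frac{u_l(\rho)}{l} = \frac{1}{4} \text{ if } \vert \rho \vert < 1.
\end{equation}
For nonzero inputs with norms $\tau \in (0,\infty)^n$, their limiting NTK matrix is $\K = \frac{1}{n} D_\tau U D_\tau \boxtimes \Id_{m_l}$, with $U$ formed from the normalized inputs. The proof below combines our criterion with the linear growth of inverse cosine distances established in that work, which we rederive in the form we need.

\begin{theorem}[$(a,b)$-ReLUs at any depth]\label{thm:relu}~\\
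For every $(a,b)$-ReLU with $b \neq 0$ at the EOC, every $l \geq 2$ and every dataset of $n$ nonzero vectors in $\R^{m_0}$, we have $\kappa(\K) \geq \frac{n-m_0-1}{3}$. In particular, on unit vectors no two of which are parallel,
\[
1 + \frac{n}{3} - \frac{m_0+4}{3} \leq \inf_{a,b,l} \kappa(\K) \leq 1 + \frac{n}{3}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from the limit in \eqref{eq:relu}. By Proposition~\ref{prop:obstructions}(i) and Proposition~\ref{prop:criterion}, the lower bound follows once we show that $R_k(3) \geq 0$ whenever $T_k(d_k) < 0$. In that case $q = d_k^{k-1} < \frac{1}{7}$ by Proposition~\ref{prop:sign}, so that $z_k \leq \frac{2q}{1+q} < \frac{1}{4}$ by Proposition~\ref{prop:gaps}(ii). Let $t = \sqrt{z_k} < \frac{1}{2}$ and $\beta = \frac{2\sqrt{2}}{\pi} \Delta_\phi < 1$.

As $\arccos(1-z) = 2 \arcsin \sqrt{z/2}$ and $v \leq \arcsin v \leq v(1-v^2)^{-1/2}$ for $v \in [0,1)$, we have
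\[
\psi(z) \geq \beta \sqrt{z} \text{ on } [0,1] \qquad \text{and} \qquad \psi(z) \leq \frac{\beta \sqrt{z}}{\sqrt{1-z/2}} \leq \beta \sqrt{z} \left( 1 + \frac{z}{3} \right) \text{ on } \left[ 0, \tfrac{1}{4} \right].
\]
The first bound gives $z_{i+1} \leq z_i (1 - \frac{2}{3} \beta \sqrt{z_i})$ and thus $z_{i+1}^{-1/2} \geq z_i^{-1/2} + \frac{\beta}{3}$. Summing over $i \in [1:k-1]$, we get $k \beta t \leq 3 - 3t + \beta t \leq 3$. The second bound then gives $k \psi(z_k) \leq 3 - 3t + \beta t + t^2$. Since $z_{k+1} \leq t^2 - \frac{2}{3} \beta t^3$, we conclude that
\[
R_k(3) \geq 3 - 4 z_{k+1} - k \psi(z_k) \geq t \left( 3 - 5t - \beta \left( 1 - \frac{8}{3} t^2 \right) \right) \geq t \left( 2 - 5t + \frac{8}{3} t^2 \right).
\]
The last factor decreases on $[0,\frac{1}{2}]$ to the value $\frac{1}{6}$, so $R_k(3) \geq 0$.
\end{proof}

The next result shows that both the constant $3$ and the dependence on $m_0$ in \eqref{eq:main} are necessary.

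\begin{proposition}[Sharpness of the second term]\label{prop:sharpness}~\\
Fix $l \geq 2$.
\begin{enumerate}[(i)]
\item For every $c > \frac{1}{3}$, there exist a quadratic activation at the EOC and datasets with $\frac{n}{m_0} \to \infty$ on which $\kappa(\K) \leq cn$.
\item For every $m_0 \geq 2$, there exist an $(a,b)$-ReLU at the EOC and a dataset of size $n = m_0+1$ on which $\kappa(\K) = 1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\epsilon \in (0,\frac{1}{2})$, let $\phi(s) = \sqrt{\epsilon} + \sqrt{1-2\epsilon} \, s + \sqrt{\epsilon/2} \, (s^2-1)$ with $\sigma=1$ and $\sigma_b=0$. Then $\varrho(\rho) = \rho + \epsilon (1-\rho)^2$, which is at the EOC. By \eqref{eq:recursion}, $u_l$ is a polynomial in $\rho$ and $\epsilon$ of the form
\[
u_l(\rho) = l \rho + \epsilon \binom{l}{2} (1 - 4\rho + 3\rho^2) + O(\epsilon^2).
\]
Hence we can fix $\epsilon$ such that $p_0 < c p_2$. For a prime $N$, let $t = \lceil \sqrt{N} \rceil$ and $m_0 = tN$, and index the standard basis of $\R^{m_0}$ by $[1:t] \times \mathbb{F}_N$. Take the $n = N^2$ unit vectors $t^{-1/2} \sum_{i=1}^t e_{i,vi+w}$ with $v,w \in \mathbb{F}_N$. Two distinct affine functions on $\mathbb{F}_N$ agree in at most one point, so the off-diagonal entries of $G$ are $0$ or $t^{-1}$. Thus $G^{\odot 2} = (1-t^{-1}) \Id_n + t^{-1} G$, which gives $\lambda_{\min}(U) \geq (1-t^{-1}) p_2$. The row sums give $\lambda_{\max}(U) \leq l + n u_l(t^{-1})$. As $N \to \infty$, we have $\frac{n}{m_0} \to \infty$ and $\limsup \kappa(U)/n \leq p_0/p_2 < c$, proving (i).

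For (ii), take the vertices of a regular simplex, whose cosines are $\rho = -1/m_0$. By \eqref{eq:relu}, $u_l(\rho)$ is continuous in $\Delta_\phi \in [0,1]$, and it equals $l\rho < 0$ at $\Delta_\phi=0$. At $\Delta_\phi=1$ the map $\varrho$ is even and positive with $\rho \varrho'(\rho) \geq 0$, so that $u_l(\rho) > 0$. For some $\Delta_\phi \in (0,1)$ we therefore have $U = l \Id_n$.
\end{proof}

Together with Theorem~\ref{thm:optimum}, this determines the best achievable value of $\kappa(\K)/n$ in the limit $\frac{n}{m_0} \to \infty$ at every depth $l \geq 2$. It is $1/\max\{3,l-1\}$.

The activations in Theorem~\ref{thm:optimum} have frequency exponential in the depth. To show that this cannot be avoided, we need a measure of oscillation that remains finite for activations with kinks. For an $(a,b)$-ReLU, the ratio $\psi(z)/\sqrt{z}$ is of order $\Delta_\phi$ at all scales $z$. In general we may regard this ratio as a scale-dependent version of $\Delta_\phi$, and measure how much it grows on passing to finer scales.

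\begin{definition}[Roughness]~\\
Define the roughness of $\phi$ as
\[
\nu_\phi = \sup_{0 < z \leq y \leq 1} \frac{\psi(z)^2 / z}{\psi(y)^2 / y} \in [1,\infty].
\]
For $k \geq 1$ and $\nu \in [1,\infty)$, define $L(k,\nu) = k \left( 1 - \nu^{-1/k} \right) = \int_0^{\log \nu} e^{-t/k} dt$.
\end{definition}

The integral shows that $L$ is nondecreasing in both arguments and that for $B \geq 1$
\begin{equation}\label{eq:L}
L(k,\nu) \leq \min\{ k, \log \nu \} \qquad \text{and} \qquad L(k,B\nu) \leq L(k,\nu) + \log B.
\end{equation}

\begin{remark}[Roughness and frequency]\label{rem:roughness}~\\
Every $(a,b)$-ReLU with $b \neq 0$ has $\nu_\phi=1$, as $\arccos(1-z)/\sqrt{z}$ is increasing. If $\phi$ is at the EOC and $\phi'$ is locally absolutely continuous with $\phi'' \in L^2(\gauss)$, then for $z \leq y$ we have $\psi(z) \leq \psi(y)$, $\psi(z) \leq \varrho''(1) z$ and $\psi(y) \geq \psi(1) y$. Hence
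\[
\nu_\phi \leq \frac{\varrho''(1)}{\psi(1)} = \frac{\Vert \phi'' \Vert_{\gauss}^2}{\Var(\phi')},
\]
which is a mean squared frequency of $\phi'$. For $\phi_{\eta,\gamma}$, this bound equals $\gamma^2/(1-e^{-\gamma^2}) \leq 1+\gamma^2$.
\end{remark}

\begin{theorem}[Conditioning, depth and roughness]\label{thm:tradeoff}~\\
Let $\nu \in [1,\infty)$ and $L = L(l,\nu)$. For every admissible activation with $\nu_\phi \leq \nu$ and every dataset of $n$ unit vectors in $\R^{m_0}$, we have
\[
\kappa(\K) \geq \frac{n-m_0-1}{L+9}.
\]
Conversely, let $n \geq 3$ and $\delta \in (0,1]$, and assume that $\vert \langle x_{i_1}, x_{i_2} \rangle \vert \leq 1-\delta$ for all $i_1 \neq i_2$. Assume also that $L \geq 4$ and $L > 4 + \log B$, where $B = 2 \delta^{-1} \log(n) \log(L)$. Then some $\phi = \phi_{\eta,\gamma}$ with $\nu_\phi \leq \nu$ satisfies
\[
\kappa(\K) \leq 1 + \frac{n+2}{L - 4 - \log B}.
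\]
\end{theorem}
\begin{proof}
As in the proof of Theorem~\ref{thm:relu}, the lower bound follows once we show that $R_k(L+9) \geq 0$ for all $k \in [1:l-1]$ with $T_k(d_k) < 0$. Fix such a $k$ and let $d = d_k$ and $q = d^{k-1} \in (0,\frac{1}{7})$. Let $j \in [1:k]$ be the smallest index with $z_j \leq \nu z_k$. We bound the number of layers before and after $j$ separately.

For $i<j$, we have $z_{i+1} \leq z_i (1 - \frac{1}{2} \psi(z_i))$ by Proposition~\ref{prop:gaps}(i). Together with $\nu_\phi \leq \nu$, this gives
\[
z_{i+1}^{-1/2} - z_i^{-1/2} \geq \frac{\psi(z_i)}{4 \sqrt{z_i}} \geq \frac{1-d}{4 \sqrt{\nu z_k}}.
\]
If $j \geq 2$, then $z_{j-1}^{-1/2} < (\nu z_k)^{-1/2}$, and summing over $i \in [1:j-2]$ yields $(j-2)(1-d) \leq 4$. In all cases, $j(1-d) \leq 6$. On the other hand, \eqref{eq:geometric} gives $\frac{z_k}{2} \leq d^{k-j} z_j$, so that $d^{k-j} \geq (2\nu)^{-1}$. If $j<k$, this implies $(k-j)(1-d) \leq L(k-j,2\nu) \leq L + \log 2$ by \eqref{eq:L}. Altogether,
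\[
k(1-d) \leq L + 6 + \log 2.
\]
We also have $k(1-d) \leq 1 + \log(1/q)$, and $r_{k+1} \geq \frac{1-q}{1+q}$ by Proposition~\ref{prop:gaps}(ii). Therefore
\[
\frac{1 + k(1-d)}{r_{k+1}} \leq 1 + k(1-d) + \frac{2q}{1-q} \left( 2 + \log \frac{1}{q} \right) \leq L + 7 + \log 2 + \frac{2 + \log 7}{3} < L + 10,
\]
where we used that the term involving $q$ is increasing in $q$. Hence $R_k(L+9) \geq 0$.

For the upper bound, let $t = 1/\log n \in (0,1)$, $\rho = 1 - t\delta$ and $u = u_l(\rho)$. For every $j \geq 0$, the matrix $G^{\odot j}$ is positive semidefinite with unit diagonal. The Gershgorin circle theorem and the inequalities $\min\{1,v\} \leq v^t$ and $(1-\delta)^t \leq \rho$ give
\[
\lambda_{\min}(G^{\odot j}) \geq 1 - \min\{ 1, n(1-\delta)^j \} \geq 1 - n^t (1-\delta)^{tj} \geq 1 - e \rho^j.
\]
At the EOC, summing with weights $p_j$ gives $\lambda_{\min}(U) \geq l - eu$, while the row sums give $\lambda_{\max}(U) \leq l + (n-1) u$. If $l/u > e$, we thus have
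\begin{equation}\label{eq:upper}
\kappa(U) \leq 1 + \frac{n+2}{l/u - e}.
\end{equation}
Our assumptions and \eqref{eq:L} imply $\nu \geq 2$ and $1 < B < \nu$. Choose $\gamma^2 = \frac{\nu}{2}$ and $\eta \in (0,1)$ with $(1-\eta)^l = \frac{B}{\nu}$. Then $\nu_\phi \leq \nu$ by Remark~\ref{rem:roughness}. By \eqref{eq:sinusoid}, for $k \in [1:l]$ we have $\gamma^2 (1-\rho_k) \geq \frac{1}{2} B t \delta = \log L$ and hence $0 \leq \varrho'(\rho_k) \leq 1 - \eta(1-L^{-1})$. Summing a geometric series in \eqref{eq:recursion} gives $u \leq \eta^{-1} (1-L^{-1})^{-1}$. Since $l \eta = L(l,\nu/B) \in [L - \log B, L]$ by \eqref{eq:L}, we get $l/u \geq l\eta - 1 \geq L - 1 - \log B$. The claim now follows from \eqref{eq:upper} and $e < 3$.
\end{proof}

\begin{remark}[The price of good conditioning]~\\
The two bounds in Theorem~\ref{thm:tradeoff} are both $(1+o(1)) \frac{n}{L}$ when $\frac{n}{m_0}$, $\frac{n}{L}$ and $L/\log(\delta^{-1} \log n)$ tend to infinity. The quantity $L$ is close to $l$ for $l \ll \log \nu$ and saturates at $\log \nu$ for $l \gg \log \nu$. In particular, $\kappa(\K) \leq \frac{n-m_0-1}{R}$ forces $\nu_\phi \geq e^{R-9}$, whatever the depth and the dataset. Our examples are consistent with the limit $1+\frac{n}{2}$ that \citet{Xiaoetal2020} found for smooth activations, since that limit fixes $\phi$ and lets $l$ grow, whereas we choose $\phi$ for a given $l$.
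\end{remark}

\begin{remark}[Bias in the first layer]~\\
A bias of variance $v \in [0,1)$ in the first layer replaces $G$ by $(1-v) G + v \one_n^{\otimes 2}$. This matrix vanishes on the subspace used in the proof of Proposition~\ref{prop:obstructions}(i) with $\tau = \one_n$. Our lower bounds for unit vectors therefore hold in that setting without change.
\end{remark}

\section{Limitations and Future Directions}\label{limitations}
Our results concern infinitely wide MLPs that use the same activation and the same learning rate in every layer. Except in Theorem~\ref{thm:relu}, the inputs are normalized to a positive fixed point of the variance. This excludes critical initializations at which the variance decays to zero, such as $\tanh$ without biases, for which the deep NTK behaves differently \citep{Combetteetal2026}. For $l \leq 4$, we determine the optimum only to leading order as $\frac{n}{m_0} \to \infty$, and for $l \leq 3$ we attain it only on suitably chosen datasets. In Theorem~\ref{thm:tradeoff}, the denominators of the two bounds differ by an additive term that depends on the separation of the data. Finally, the condition number says nothing about generalization. The kernels that approach the optimum are nearly constant away from the diagonal, and their activations oscillate rapidly. It would be interesting to know how wide such a network has to be for its NTK to remain well conditioned throughout training.

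\end{document}
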